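\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Exact Growth Exponent of Disturbance Amplification in Mass Chains with Sector-Bounded Passive Dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a chain of $N$ identical masses with suitable identical linear passive connections, the gain from ground displacement to an intermass displacement is known to be bounded in $N$. This paper shows that the bound is lost when the dampers are nonlinear. The springs and the other linear elements remain identical, and gain is measured from the $H^1$-norm of the ground motion to the $L_2$-norm of an intermass displacement. Over all causal dampers in a strictly passive conic sector of relative radius $\epsilon$, which may be dynamic, time-varying and different from one another, the worst-case gain is $N^{\beta+o(1)}$ with $\beta=(1-\sqrt{1-\epsilon^2})/2$. Power-law growth, with an exponent of order $\epsilon^2$, already occurs for identical memoryless dampers with unequal rates in compression and extension. If the sector radii $r_i$ are non-increasing along the chain, the worst-case gain is bounded if and only if $\sum r_i^2/i<\infty$.
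\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper asks whether bounded disturbance amplification in a chain of masses survives when the dampers are passive but not linear. The chain models a multi-storey building on moving ground, and the quantities to be kept small are the inter-storey drifts. Yamamoto and Smith \cite{YS16} considered identical masses and identical linear passive connections. Under a mild damping condition they proved that the $\mathcal H_\infty$-norm from ground displacement to a given drift is bounded independently of the number $N$ of masses. Pates and Yamamoto \cite{PY18} obtained explicit bounds for the first drift and based a design method on them.

Practical dampers are not linear \cite{Soo97}. Their rate may depend on the size and direction of the velocity, on its history, or on the command of a semi-active controller. Provided the dampers stay strictly passive, such effects cannot destabilise the chain, whatever its length. One might expect the length-independent performance bound to be equally robust.

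The same model describes a vehicle platoon under symmetric bidirectional control. For linear control, growth with $N$ of the gain to the whole vector of spacing errors is studied in \cite{Sei04,Bar05}. Hao and Barooah \cite{HB11} proved stability for controllers satisfying sector conditions. They noted that scaling laws for the nonlinear gain had proved intractable, and used simulation instead. Farnam and Sarlette \cite{FS18} gave an impossibility result that covers nonlinear controllers, using disturbances distributed over the subsystems. These results do not decide the case of one disturbance at the base and one drift, where the linear gain is bounded.

We study this case. Each connection consists of a linear spring, a damper and an optional linear passive network, all in parallel. The network may include an inerter but has no finite poles on the imaginary axis. The ground motion is measured in $H^1$ and each drift in $L_2$. There are three main results.
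\begin{enumerate}
\item Let the dampers be arbitrary causal operators in a strictly passive conic sector, so that the total low-frequency damping rate lies between $c_-$ and $c_+$. The worst-case gain is $N^{\beta+o(1)}$, where
\[
\beta=\frac{(\sqrt{c_+}-\sqrt{c_-})^2}{2(c_++c_-)}
\]
(Theorem~\ref{thm:exp}). The exponent is positive whenever $c_+>c_-$. It does not depend on the mass, the stiffness or any inerters.
\item The growth does not require memory, time variation or unequal dampers. If every damper has one constant rate in compression and another in extension, the gain grows as a power of $N$, however small the difference (Theorem~\ref{thm:bilinear}).
\item If the radius $r_i$ of the $i$th sector is non-increasing in $i$, the worst-case gain is bounded exactly when $\sum r_i^2/i$ converges (Theorem~\ref{thm:taper}).
\end{enumerate}

The mechanism is as follows. A wave of small frequency $\omega$ is absorbed over about $\omega^{-2}$ storeys. Nonlinear dampers in those storeys can convert part of it into slower waves, which travel further and are converted in turn. Energy is lost at each step, but the displacement amplitude can grow by a fixed factor. There is room for a number of steps proportional to $\ln N$, and the last one drives the fundamental resonance.

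Section~\ref{sec:prelim} describes the dampers and Section~\ref{sec:prob} the chain. Section~\ref{sec:stab} establishes stability and some estimates for the linear part. Section~\ref{sec:main} contains the main theorems and examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Background on Sector-Bounded Dampers}
A linear network of springs, dampers and inerters has a rational positive-real admittance, the ratio of force to relative velocity \cite{Smi02}. By a \emph{damper} we shall mean, more generally, a causal map $v\mapsto\phi(v)$ from relative velocity to force, acting on locally square integrable signals on $[0,\infty)$. It lies in the \emph{conic sector} \cite{Zam66} with centre $c$ and radius $r$ if, for all $v$ and $t$,
\begin{equation}\label{eq:sector}
\int_0^t(\phi(v)-cv)^2\le r^2\int_0^tv^2 .
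\end{equation}
For $r<c$ such a damper is strictly passive, since $\int_0^t\phi(v)v\ge(c-r)\int_0^tv^2$. The sector contains every damper whose ratio of force to velocity stays in $[c-r,c+r]$. In particular it contains the \emph{bilinear damper}
\begin{equation}\label{eq:bil}
\phi(v)=cv-r|v|,
\end{equation}
which has rate $c-r$ in extension and $c+r$ in compression.

\section{Problem Formulation}\label{sec:prob}
\subsection{General notation}
We write $j=\sqrt{-1}$. The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $|u|_\rho^2=\sum_i\rho_i|u_i|^2$ for positive weights $\rho_i$. The $L_2[0,\infty)$-norm of a scalar or vector signal is $\|\cdot\|$, and $\|x\|_{H^1}^2=\|x\|^2+\|\dot x\|^2$. For a periodic signal or a finite sum of sinusoids, $\langle y\rangle$ is the mean and $[y]=\langle|y|^2\rangle^{1/2}$ is the root mean square.

Positive constants $C$, and those implied by $O(\cdot)$, may change from line to line. They may depend on the connection and on parameters that have been fixed. They never depend on $N$, the position in the chain or the frequency.

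\subsection{Chain model}
Let $x_0$ be the ground displacement and $x_1,\dots,x_N$ the displacements of $N$ masses $m$, initially at rest. Put $\delta_i=x_i-x_{i-1}$ and $v_i=\dot\delta_i$. If $f_i$ is the tension in the $i$th connection, then
\[
m\ddot x_i=f_{i+1}-f_i\quad(1\le i\le N),\qquad f_{N+1}=0 .
\]
The $i$th connection has four elements in parallel: a spring $k>0$, an inerter $b\ge0$, a linear network $Y_1(s)$, and a damper $\phi_i$ in the sector with centre $c$ and radius $r_i$. \emph{Throughout, $Y_1$ is proper, rational and positive real with all poles in the open left half-plane ($Y_1=0$ is allowed), and $\sup_ir_i<c$.} With $w_i=\phi_i(v_i)-cv_i$, the Laplace transforms satisfy
\[
\hat f_i=Y(s)\hat v_i+\hat w_i,\qquad Y(s)=k/s+bs+c+Y_1(s).
\]
The nominal damping rate at low frequency is $c_0=c+Y_1(0)$. When all radii equal $r$, the \emph{relative radius} is
\[
\epsilon=r/c_0 .
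\]
We choose units in which $m=k=1$, which leaves $\epsilon$ unchanged.

Let $L$ be the $N\times N$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Its eigenvalues lie in $(0,4)$. Subtracting consecutive equations of motion gives
\begin{equation}\label{eq:newton}
s^2\hat\delta=-L\hat f-s^2e_1\hat x_0,
\end{equation}
where $e_1$ is the first unit vector. As in \cite{YS16}, put $Z=Y^{-1}$ and $h=sZ$. Then
\begin{equation}\label{eq:lin}
\hat\delta=-Qe_1\hat x_0+s^{-1}T\hat w,\qquad \hat v=-sQe_1\hat x_0+T\hat w,
\end{equation}
where
\begin{equation}\label{eq:QT}
Q=h(hI+L)^{-1},\qquad T=-(YI+sL^{-1})^{-1}=-Z(I-Q).
\end{equation}

A solution of \eqref{eq:lin} with $x_0\in H^1$ and $x_0(0)=0$ is an \emph{admissible motion} if
\begin{equation}\label{eq:adm}
\int_0^tw_i^2\le r_i^2\int_0^tv_i^2\qquad\text{for all $i$ and $t$}.
\end{equation}
These are exactly the motions that dampers in the given sectors can produce. Indeed, given an admissible motion, let $\phi_i(v)=cv+w_i$ for as long as $v$ has coincided with $v_i$, and $\phi_i(v)=cv$ afterwards. This map is causal and satisfies \eqref{eq:sector} with radius $r_i$. The \emph{worst-case gain} is
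\begin{equation}\label{eq:gain}
\Gamma_N=\sup\ \max_{1\le i\le N}\frac{\|\delta_i\|}{\|x_0\|_{H^1}},
\end{equation}
where the supremum is over admissible motions with $x_0\ne0$.

The input norm includes $\dot x_0$ because the dampers respond to velocity. Our lower bounds use long, essentially band-limited ground motions, for which $\|x_0\|_{H^1}$ and $\|x_0\|$ are comparable.

We also need a form of the equations at a single frequency $s=j\omega\ne0$. For complex amplitudes, put $g_i=f_i-\delta_i$ and $f_0=f_1+\omega^2x_0$. Then \eqref{eq:lin} is equivalent to
\begin{equation}\label{eq:rec}
\begin{gathered}
f_{i+1}-(2-\omega^2)f_i+f_{i-1}=\omega^2g_i\quad(1\le i\le N),\qquad f_{N+1}=0,\\
x_0=(f_0-f_1)/\omega^2,\qquad v=j\omega(f-g),\qquad w=g-Y_0v,
\end{gathered}
\end{equation}
where $Y_0=Y-1/s=c_0+O(|\omega|)$. Any choice of $f_0,\dots,f_N$ therefore determines a sinusoidal solution.

\section{Stability of Passive Interconnection}\label{sec:stab}
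We begin with estimates for the entries of $Q$. Its first column consists of the transfer functions studied in \cite{YS16}, and formula \eqref{eq:Q} below extends the formula given there. For $\omega>0$ we have $\im h(j\omega)=\omega\re Z(j\omega)>0$. Hence $\zeta+\zeta^{-1}=h(j\omega)+2$ has a unique root $\zeta=e^{-\sigma}$ with $|\zeta|<1$. Put
\[
\ell=\min\{N,\max\{1,1/\re\sigma\}\},\qquad
\theta_N=\frac{\pi}{2N+1},\qquad \omega_N=2\sin\frac{\theta_N}2 .
\]
Here $\ell$ is the distance over which a wave is absorbed, and $\omega_N$ is the fundamental frequency of the chain of masses and springs alone.

\begin{Lemma}\label{lem:Q}
At $s=j\omega$ with $\omega>0$, for all $i$ and $l$,
\begin{equation}\label{eq:Qbound}
|Q_{il}|\le C,\qquad \min\{1,\omega\}\,|Q_{il}|\le C\ell^{-1}e^{-|i-l|/\ell}.
\end{equation}
For large $N$ and $l\le N/2$ we also have $|Q_{1l}(j\omega_N)|\ge1/C$.
\end{Lemma}
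\begin{IEEEproof}
The matrix $Q$ is symmetric. Solving the three-term recursion for its columns gives
\begin{equation}\label{eq:Q}
Q_{il}=\frac{1-\zeta}{1+\zeta}\,
\frac{\zeta^{l-i}(1+\zeta^{2i-1})(1-\zeta^{2(N-l+1)})}{1+\zeta^{2N+1}}\qquad(i\le l).
\end{equation}
As $\omega\to\infty$, $h$ tends to $1/b$ or to infinity. So on any interval $[\omega_0,\infty)$ with $\omega_0>0$, $h$ is bounded away from $[-4,0]$ and $|\zeta|$ is bounded away from $1$. This gives \eqref{eq:Qbound} on such an interval.

For small $\omega$, the relation $4\sinh^2(\sigma/2)=h=s^2(1-c_0s+O(s^2))$ gives
\begin{equation}\label{eq:sigma}
\sigma=j\omega+c_0\omega^2/2+O(\omega^3).
\end{equation}
Thus $|1-\zeta|\le C\omega$ and $|1+\zeta^{2N+1}|\ge1-|\zeta|^{2N+1}\ge\min\{1,N\omega^2\}/C$. The second bound in \eqref{eq:Qbound} follows. The first follows too when $N\omega\ge1/4$. When $N\omega<1/4$ it holds because $\re\zeta^{2N+1}\ge0$.

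At $\omega_N$, \eqref{eq:sigma} gives $1+\zeta^{2N+1}=c_0\pi\theta_N/2+O(N^{-2})$. Hence $|Q_{1l}|=4(\pi c_0)^{-1}\cos(l\theta_N)+O(1/N)$.
\end{IEEEproof}

\begin{Thm}\label{thm:stab}
The matrices $Q$, $T$ and $T/s$ are proper and stable, and $|T(j\omega)|\le1/c$. Every admissible motion satisfies
\begin{equation}\label{eq:basic}
\|v\|\le C\|x_0\|_{H^1},\qquad \|\delta_i\|\le C\Big(\|x_0\|+\sum_{l=1}^N\|w_l\|\Big).
\end{equation}
If the $\phi_i$ are memoryless and Lipschitz, with $\phi_i(0)=0$ and slopes in $[c-r_i,c+r_i]$, then each ground motion produces exactly one motion. Each smooth periodic ground motion then also produces exactly one periodic solution of the same period.
\end{Thm}
\begin{IEEEproof}
For an eigenvalue $\mu$ of $L$, the function $Y(s)+s/\mu$ has real part at least $c$ in the right half-plane and simple poles at $0$ and $\infty$. Since $Q=-sTL^{-1}$, this proves the first sentence.

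By \eqref{eq:Qbound}, $|\omega Qe_1|\le C(1+|\omega|)$. Causality and \eqref{eq:adm} now give $\|v\|\le(\sup r_i/c)\|v\|+C\|x_0\|_{H^1}$, with the norms of $v$ taken over any $[0,t]$. This proves the first bound in \eqref{eq:basic}. For the second, note that $|Z(j\omega)|\le C\min\{1,|\omega|\}$, so the entries of $Q$ and $T/s$ are uniformly bounded.

In the memoryless case the feedback loop is a contraction with constant $\sup r_i/c$, both on $L_2[0,t]$ and on periodic signals.
\end{IEEEproof}

By the Cauchy--Schwarz inequality, \eqref{eq:basic} gives $\Gamma_N=O(\sqrt N)$. When all $r_i=0$ it gives $\Gamma_N=O(1)$, in agreement with \cite{YS16}.

\section{Intermass Displacements}\label{sec:main}
\subsection{The Worst-Case Growth Exponent}
To improve on $O(\sqrt N)$ we give more weight to the connections far from the ground. The next theorem gives a range of power weights for which the small-gain argument still works.

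\begin{Thm}\label{thm:weight}
Let $0<r<c$, $\epsilon=r/c_0$ and $0<\alpha<\sqrt{1-\epsilon^2}$. There is a constant $\gamma<1$ with the following property. For every $N$ there are weights with $i^\alpha/C\le\rho_i\le Ci^\alpha$ such that
\[
r\,|T(j\omega)w|_\rho\le\gamma\,|w|_\rho\qquad\text{for all }\omega\in\mathbb R,\ w\in\mathbb C^N .
\]
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{ap:weight}.
\end{IEEEproof}

Our first main result shows that the resulting exponent is exact.

\begin{Thm}\label{thm:exp}
Let $r_i=r$ for all $i$, where $0<r<c$, and let $\epsilon=r/c_0$. Then
\[
\lim_{N\to\infty}\frac{\ln\Gamma_N}{\ln N}=\beta(\epsilon):=\frac{1-\sqrt{1-\epsilon^2}}2 .
\]
The same limit holds if only $\delta_1$ is used in \eqref{eq:gain}.
\end{Thm}
\begin{IEEEproof}
Take $\alpha$ and $\rho$ as in Theorem~\ref{thm:weight}. By \eqref{eq:Qbound},
\[
\sum_i\rho_i|\omega Q_{i1}|^2\le C(1+\omega^2)\ell^{-2}\sum_ii^\alpha e^{-2i/\ell}\le C(1+\omega^2).
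\]
For an admissible motion let $X^2=\sum_i\rho_i\|v_i\|^2$, which is finite by Theorem~\ref{thm:stab}. Parseval's identity and \eqref{eq:adm} give $X\le\gamma X+C\|x_0\|_{H^1}$. Hence
\[
\sum_l\|w_l\|\le rX\Big(\sum_l\rho_l^{-1}\Big)^{1/2}\le CN^{(1-\alpha)/2}\|x_0\|_{H^1}.
\]
By \eqref{eq:basic}, $\Gamma_N\le CN^{(1-\alpha)/2}$. Letting $\alpha\uparrow\sqrt{1-\epsilon^2}$ proves the upper bound. The lower bound is proved for $\delta_1$ in Appendix~\ref{ap:lower}.
\end{IEEEproof}

Frequency-independent weights are the standard test for structured time-varying uncertainty, and the idea of proving their necessity by moving power between frequencies goes back to \cite{MT93,Sha94}. The work here lies in finding the weights and the extremal signals as $N\to\infty$.

\subsection{Identical Bilinear Dampers}
The dampers that give the lower bound in Theorem~\ref{thm:exp} have memory, vary in time and depend on $i$ and $N$. We now show that one fixed monotone damping law is enough for power-law growth.

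\begin{Thm}\label{thm:bilinear}
There is an absolute constant $\kappa>0$ with the following property. Let every damper be the bilinear damper \eqref{eq:bil} with $0<r<c$, and let $\epsilon=r/c_0$. Then, for all sufficiently large $N$,
\[
N^{\kappa\epsilon^2}\le\sup_{x_0\ne0}\frac{\|\delta_1\|}{\|x_0\|_{H^1}}\le N^{\beta(\epsilon)+o(1)} .
\]
\end{Thm}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:exp}. For the lower bound see Appendix~\ref{ap:bilinear}.
\end{IEEEproof}

Since $\epsilon^2/4\le\beta(\epsilon)\le\epsilon^2/2$, both exponents are of order $\epsilon^2$. The value of $\kappa$ given by the proof is very small, and we have not tried to optimise it.

The proof rests on the fact that a long wave travelling up the chain approximately satisfies
\begin{equation}\label{eq:baren}
U_z=U_{\tau\tau}+\epsilon|U_{\tau\tau}|,
\end{equation}
where $U$ is displacement, $z$ is scaled height and $\tau$ is scaled retarded time. This is Barenblatt's equation of elasto-plastic filtration \cite{KPV91}. It can turn data with unit root mean square and many time scales into a large constant. This is dual to the existence of singular parabolic measures \cite{FK81,KW88}. A slow modulation of the data then produces a large slow wave, much as in a parametric acoustic array \cite{Wes63}.

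\emph{Remark:} The corner in \eqref{eq:bil} is not the cause of the growth. Suppose $\phi(0)=0$, the slopes of $\phi$ lie in $[c-r,c+r]$, and $\phi(v)/v\to c\mp r$ as $v\to\pm\infty$. A smooth example is $\phi(v)=cv-r(\sqrt{1+v^2}-1)$. By dominated convergence and the contraction in Theorem~\ref{thm:stab}, the response to $ax_0$, divided by $a$, tends in $L_2$ to the bilinear response as $a\to\infty$. So Theorem~\ref{thm:bilinear} holds for $\phi$. Reversing all signs covers the opposite asymmetry.

\subsection{A Condition for Boundedness}
Boundedness can be restored by making the upper dampers more nearly linear.

\begin{Thm}\label{thm:taper}
Let $c>r_1\ge r_2\ge\dots\ge0$ be a sequence independent of $N$. Then $\sup_N\Gamma_N<\infty$ if and only if
\[
\sum_{i=1}^\infty\frac{r_i^2}{i}<\infty .
\]
If the series diverges, then $\Gamma_N\to\infty$.
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{ap:taper}.
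\end{IEEEproof}

\subsection{Examples}
With $c_\pm=c_0\pm r$, the exponent $\beta(\epsilon)$ takes the form given in the introduction. Table~\ref{tab:beta} lists some values. The exponent $1/2$ from Theorem~\ref{thm:stab} is approached only as $c_+/c_-\to\infty$.

\begin{table}[!ht]
\centering
\caption{Worst-case growth exponent.}\label{tab:beta}
\begin{tabular}{c|ccccc}
\hline
$c_+/c_-$ & $1.5$ & $2$ & $4$ & $9$ & $100$\\ \hline
$\beta$ & $0.0101$ & $0.0286$ & $1/10$ & $1/5$ & $0.401$\\ \hline
\end{tabular}
\end{table}

Devices 2 and 3 of \cite{YS16} have the same spring and damper, and Device 3 adds an inerter. Both have bounded linear gain. If the damper is only known to lie in a sector of $\pm20\%$, both have worst-case exponent about $0.0101$. So for narrow sectors the loss of boundedness is very slow. The exponent is substantial for wide sectors, such as those needed to cover semi-active devices.

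By Theorem~\ref{thm:taper}, any fixed number of nonlinear dampers at the bottom of an otherwise linear chain leaves the gain bounded. For $r_i=r(1+\ln i)^{-a}$ with $0<r<c$ and $a\ge0$, the worst-case gain is bounded exactly when $a>1/2$.

\section{Conclusions}\label{sec:concl}
We have studied a chain of identical masses and linear springs whose dampers lie in a strictly passive conic sector. The worst-case gain from ground motion in $H^1$ to a drift in $L_2$ grows with the exact exponent $(1-\sqrt{1-\epsilon^2})/2$. Adding linear passive elements of the kind considered here can reduce $\epsilon$, but cannot make the exponent zero. Identical bilinear dampers already give power-law growth, so the length-independent bound depends on linearity as well as passivity. For non-increasing sector radii we have found the exact condition under which the bound holds. The exact exponent for the bilinear damper and the effect of nonlinear springs remain open.

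\appendices
\section{Proof of Theorem~\ref{thm:weight}}\label{ap:weight}
Since $T(0)=0$ and $T$ has real coefficients, we may take $\omega>0$. For small $\omega$ write $\omega=2\sin(\theta/2)$ with $0<\theta\le\pi/2$. Consider \eqref{eq:rec} with $x_0=0$, so that $f_0=f_1$ and $v=Tw$. Put
\[
u=j\omega f=v+j\omega g,\qquad \psi_i=\sqrt2\cos\big((i-\tfrac12)\theta\big),\qquad P_i=\omega^{-1}\im(\bar f_if_{i+1}).
\]
The quantity $P_i$ measures the flow of power along the chain. From \eqref{eq:rec},
\begin{equation}\label{eq:flux}
P_0=P_N=0,\qquad P_i-P_{i-1}=\re(\bar u_ig_i)=\re(\bar v_ig_i).
\end{equation}
The key step is the following Hardy-type inequality.

\begin{Lemma}\label{lem:hardy}
For any positive weights let $R_i=\sum_{l=1}^i\psi_l^2/\rho_l$. Then
\[
\sum_{i=2}^{N-1}\Big(\rho_{i+1}-\rho_i+\frac{1+\cos\theta\cos2i\theta}{R_{i+1}}\Big)|P_i|\le|u|_\rho|g|_\rho .
\]
\end{Lemma}
\begin{IEEEproof}
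Let $D_i=\sum_{l=1}^i\psi_lg_l$. The sequence $\psi$ solves the homogeneous recursion in \eqref{eq:rec}, and $\psi_0=\psi_1$. Hence $\psi_if_{i+1}-\psi_{i+1}f_i=\omega^2D_i$, and so
\begin{equation}\label{eq:wr}
\re(\bar u_iD_{i-1})=\psi_iP_{i-1}.
\end{equation}
For $i\ge2$ define
\[
q_i=\sqrt{R_i/R_{i-1}}\ge1,\qquad \tilde g_i=\frac1{q_i}\Big(g_i-\frac{\psi_iD_{i-1}}{\rho_iR_{i-1}}\Big).
\]
These are the recursive residuals of least squares \cite{BDE75}. Expanding the square gives
\[
\rho_i|\tilde g_i|^2=\rho_i|g_i|^2+|D_{i-1}|^2/R_{i-1}-|D_i|^2/R_i .
\]
As $|D_1|^2/R_1=\rho_1|g_1|^2$, it follows that $\sum_{i\ge2}\rho_i|\tilde g_i|^2\le|g|_\rho^2$.

By \eqref{eq:flux} and \eqref{eq:wr}, $\re(\bar u_i\tilde g_i)=P_i/q_i-q_iP_{i-1}$. Thus $q_i|P_{i-1}|-|P_i|/q_i\le|u_i||\tilde g_i|$. Multiplying by $\rho_i$, summing and using $P_N=0$ gives
\[
\sum_{i=2}^{N-1}(\rho_{i+1}q_{i+1}-\rho_i/q_i)|P_i|\le|u|_\rho|g|_\rho .
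\]
Finally, $q_i-1\ge1-q_i^{-1}\ge(1-q_i^{-2})/2=\psi_i^2/(2\rho_iR_i)$, while $R_i\le R_{i+1}$ and $(\psi_i^2+\psi_{i+1}^2)/2=1+\cos\theta\cos2i\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weight}]
Let $M\ge1$, $\Lambda\ge8$ and $J\ge2$ be integers to be chosen. Put
\[
N_1=\max\{1,\lfloor N/\Lambda\rfloor\},\qquad \rho_i=\big(\min\{\max\{i,J\},N_1\}\big)^\alpha,\qquad d_i=\rho_{i+1}-\rho_i .
\]
For fixed $\Lambda$ and $J$ these weights are comparable to $i^\alpha$. We first estimate $\sum d_i|P_i|$ for small $\omega$, with constants independent of $M$, $\Lambda$ and $J$ unless indicated. We may assume $N\ge\Lambda$, since otherwise all $d_i$ vanish. As $d_1=0$, Lemma~\ref{lem:hardy} gives $\sum d_i|P_i|\le|u|_\rho|g|_\rho$. Since $\rho$ is non-decreasing and $P_N=0$, \eqref{eq:flux} also gives $\rho_i|P_i|\le|u|_\rho|g|_\rho$. Let $n=\min\{\lceil M/\theta\rceil,N_1\}$.

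\emph{Step 1: indices $i\ge n$.} Among these, $d_i$ is nonzero only on $\mathcal F=\{i:\max\{n,J\}\le i<N_1\}$. On $\mathcal F$ we have $i\theta\ge M$ and $d_i\le\alpha i^{\alpha-1}$. The partial sums of $l^{-\alpha}\cos((2l-1)\theta)$ are $O(\theta^{\alpha-1})$, as is seen by splitting at $l=1/\theta$ and summing by parts. Since $\rho_l\ge l^\alpha$ for $l\le N_1$, we obtain on $\mathcal F$
\[
R_{i+1}\le\frac{i^{1-\alpha}}{1-\alpha}+C\theta^{\alpha-1},\qquad
d_iR_{i+1}\le\Xi:=\frac\alpha{1-\alpha}+CM^{\alpha-1}.
\]
All terms in Lemma~\ref{lem:hardy} are non-negative for our weights. Therefore
\begin{equation}\label{eq:far0}
(1+\Xi)\sum_{\mathcal F}d_i|P_i|\le\Xi\,|u|_\rho|g|_\rho+\Big|\sum_{\mathcal F}d_i|P_i|\cos2i\theta\Big| .
\end{equation}
Within $\mathcal F$ we have $d_i\le\rho_i\theta/M$ and $|d_{i+1}-d_i|\le d_i\theta/M$. By \eqref{eq:flux} and the two bounds above, the maximum and the total variation of $d_i|P_i|$ on $\mathcal F$ are at most $C(\theta/M)|u|_\rho|g|_\rho$. The partial sums of $\cos2i\theta$ are $O(1/\theta)$. Summation by parts therefore bounds the last term in \eqref{eq:far0} by $CM^{-1}|u|_\rho|g|_\rho$. Thus
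\begin{equation}\label{eq:far}
\sum_{i\ge n}d_i|P_i|\le(\alpha+CM^{\alpha-1})|u|_\rho|g|_\rho .
\end{equation}

\emph{Step 2: indices $i<n$.} Variation of constants in \eqref{eq:rec} gives, for some $a\in\mathbb C$,
\[
u_i=a\psi_i+j\omega^3\sum_{l<i}\frac{\sin((i-l)\theta)}{\sin\theta}\,g_l .
\]
We have $\rho_l\ge\min\{l,n\}^\alpha$ and $\Lambda n\le N$. So for $i\le\Lambda n$ the last term has modulus at most $E=C_\Lambda\omega^2n^{(1-\alpha)/2}|g|_\rho$.

For every $p\ge1$,
\[
\sum_{i=1}^p\psi_i^2=p+\frac{\sin2p\theta}{2\sin\theta}\ge\frac p2,
\]
because the fraction is non-negative if $2p\theta\le\pi$ and has modulus at most $\pi/(4\theta)$ in any case. Hence $\sum_{n<i\le\Lambda n}\psi_i^2\ge\Lambda n/4$, and
\[
|a|\le2\Lambda^{-1/2}n^{-(1+\alpha)/2}|u|_\rho+2E .
\]
Using $\sum_{i<n}d_i\le n^\alpha$, \eqref{eq:flux} and $n\omega\le CM$, we obtain
\begin{equation}\label{eq:near}
\sum_{i<n}d_i|P_i|\le n^\alpha(\sqrt2|a|+E)\sum_{l\le n}|g_l|
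\le C\Lambda^{-1/2}|u|_\rho|g|_\rho+C_\Lambda M\omega|g|_\rho^2 .
\end{equation}

\emph{Step 3: low frequencies.} Choose $\alpha'\in(\alpha,\sqrt{1-\epsilon^2})$, and then fix $M$ and $\Lambda$ large. By \eqref{eq:flux}, \eqref{eq:far}, \eqref{eq:near} and $u=v+j\omega g$,
\[
\Big|\re\sum_i\rho_i\bar v_ig_i\Big|=\Big|\sum_id_iP_i\Big|\le\alpha'|v|_\rho|g|_\rho+C\omega|g|_\rho^2 .
\]
For small $\omega$ it follows that
\[
|g-c_0v|_\rho^2\ge(1-C\omega)|g|_\rho^2-2c_0\alpha'|g|_\rho|v|_\rho+c_0^2|v|_\rho^2
\ge c_0^2\Big(1-\frac{\alpha'^2}{1-C\omega}\Big)|v|_\rho^2 .
\]
Since $w=g-Y_0v$, this gives $|w|_\rho\ge(c_0\sqrt{1-\alpha'^2}-C\omega)|v|_\rho$. Now $c_0\sqrt{1-\alpha'^2}>r$. So the required inequality holds for $\omega\le\omega_0$, where $\omega_0>0$ does not depend on $N$ or $J$.

\emph{Step 4: the remaining frequencies.} Let $W=\operatorname{diag}(\rho_i^{1/2})$, so that $|WLW^{-1}-L|\le C/J$. For $\omega\ge\omega_0$, $h$ is bounded away from $[-4,0]$, and so $|(hI+L)^{-1}|\le C/(1+|h|)$. For large $J$, the resolvent identity and \eqref{eq:QT} give $|WTW^{-1}-T|\le C/J$. Hence $r|WTW^{-1}|\le r/c+C/J$, which is less than $1$ once $J$ is fixed large enough.
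\end{IEEEproof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:exp}}\label{ap:lower}
Two lemmas are needed. The first shows that any margin left in the sector constraints can be used to drive the fundamental resonance. The second supplies the shape of the waves that create this margin.

\begin{Lemma}\label{lem:margin}
Let $N$ be large. Let $x_0\ne0$ and $w_1,\dots,w_N$ be finite sums of sinusoids with positive frequencies other than $\omega_N$, and let $v$ be the steady-state response of \eqref{eq:lin}. Put $\Pi_i=r_i^2[v_i]^2-[w_i]^2$, and suppose that $\Pi_i>0$ whenever $w_i\ne0$. Then, even if only $\delta_1$ is used in \eqref{eq:gain},
\[
\Gamma_N\ge\frac{\sum_{2\le i\le N/2}\sqrt{\Pi_i}}{C([x_0]+[\dot x_0])} .
\]
\end{Lemma}
\begin{IEEEproof}
For $2\le i\le N/2$ add to $w_i$ a sinusoid of frequency $\omega_N$ and mean square $\Pi_i/2$. Mean squares at distinct frequencies add, so the new signals still satisfy $[w_i]<r_i[v_i]$ whenever $w_i\ne0$. The transfer function from these $w_i$ to $\delta_1$ is $Q_{1i}/(sY)$. By Lemma~\ref{lem:Q} the phases can be chosen so that $[\delta_1]\ge C^{-1}\sum_{2\le i\le N/2}\sqrt{\Pi_i}$.

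It remains to reach this steady state from rest by an admissible motion. Fix a stable state-space realisation of \eqref{eq:lin}. At a time $t_0$ switch on $w$, and switch on $x_0$ through a ramp of unit duration. If the state at $t_0$ has norm at most $1$, the response differs from the steady state by an exponentially decaying term. So there is a constant $K_N$, independent of $t_0$, such that
\[
\int_{t_0}^t(r_i^2v_i^2-w_i^2)\ge-K_N\qquad\text{for all $i$ and all } t\ge t_0 .
\]
Before $t_0$, keep $w=0$ and apply a single ground pulse. No $Q_{i1}$ vanishes identically. Hence, for a large enough pulse and a late enough $t_0$, we have $r_i^2\int_0^{t_0}v_i^2>K_N$ whenever $r_i>0$, and the state at $t_0$ has norm at most $1$.

At a time $t_1>t_0+1$ switch off $w$ and ramp $x_0$ down to zero. The whole motion satisfies \eqref{eq:adm}. As $t_1\to\infty$, the ratio $\|\delta_1\|/\|x_0\|_{H^1}$ tends to the steady-state value $[\delta_1]/([x_0]^2+[\dot x_0]^2)^{1/2}$.
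\end{IEEEproof}

\begin{Lemma}\label{lem:profile}
Let $\sqrt{1-\epsilon^2}<\alpha<1$. There are smooth real functions $S,D$ on $[0,\infty)$ and a number $B>0$ with the following properties. Near $0$, $S$ is constant and $D=0$. For $z\ge B$, $S=D$ is a positive multiple of $e^{-z}$. Finally, the function
\[
\Psi=\epsilon^2(S^2+D^2)-(S+D')^2-(D+S')^2
\]
satisfies $\int_z^\infty y^\alpha\Psi(y)\,dy>0$ for every $z\ge0$.
\end{Lemma}
\begin{IEEEproof}
Start with $S=z^\nu K_\nu(\alpha z)$ and $D=z^\nu K_{1-\nu}(\alpha z)$, where $\nu=1-\alpha/2$ and $K_\nu$ is the modified Bessel function. We use its standard recurrences and asymptotics \cite[Ch.~10]{NIST}. Both $S$ and $D$ are positive for $z>0$, and
\begin{equation}\label{eq:ode}
S'=-\alpha D,\qquad D'=-\alpha S+(1-\alpha)D/z .
\end{equation}
As $z\to0$, $S$ has a finite limit and $D=O(z^{1-\alpha})$. As $z\to\infty$, both decay exponentially and $D/S\to1$. So $S'/S$ and $D'/D$ tend to $-\alpha$.

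Differentiation, using \eqref{eq:ode}, verifies that
\[
\Theta(z):=\int_z^\infty y^\alpha\Psi\,dy
=(1-\alpha)z^\alpha\Big(2SD+\frac{D^2}z\Big)+(\epsilon^2+\alpha^2-1)\int_z^\infty y^\alpha(S^2+D^2)\,dy .
\]
Thus $\Theta$ is continuous and positive on $[0,\infty)$ and tends to $0$ at infinity. We now modify the two ends, using a smooth step $\chi$ that rises from $0$ to $1$ on $[0,1]$.

At infinity put $\chi_B=\chi(z-B+1)$. Let $\tilde S=S$ for $z\le B-1$, and define
\[
(\ln\tilde S)'=(1-\chi_B)(\ln S)'-\chi_B,\qquad \tilde D=\tilde S\,(D/S)^{1-\chi_B}.
\]
As $z\to\infty$, the logarithmic derivatives of $\tilde S$ and $\tilde D$ lie in $[-1-o(1),-\alpha+o(1)]$ and $\tilde D/\tilde S\to1$, uniformly in $B$. Since $(1-\alpha)^2<1-\alpha^2<\epsilon^2$, the modified $\Psi$ is positive beyond some $B_0$ that does not depend on $B$. For $z\le B_0$ its tail integral is at least $\Theta(z)-\Theta(B-1)$, which is positive if $B$ is large.

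Near zero, multiply $D$ and $S-S(0)$ by $\chi(z/z_0-1)$. Before and after this change $\Psi=O(z^{-2\alpha})$ on $(0,2z_0]$. So the tail integrals change by $O(z_0^{1-\alpha})$, and only for $z\le2z_0$. They stay positive if $z_0$ is small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound]
Fix $\alpha$, $S$, $D$ and $B$ as in Lemma~\ref{lem:profile}. Let $\lambda_0=(\ln N)^2/N$, let $\lambda_1$ be a small constant, and let $N$ be large. For $\lambda\in[\lambda_0,\lambda_1]$ define $\omega$, $\theta$ and $\vartheta_i$ by
\[
\lambda=c_0\omega^2/2,\qquad\omega=2\sin(\theta/2),\qquad\vartheta_i=(i-\tfrac12)\theta .
\]
In \eqref{eq:rec} take
\[
j\omega f_i=S(\lambda i)\cos\vartheta_i-jD(\lambda i)\sin\vartheta_i\qquad(0\le i\le N).
\]
Then $f_0=f_1$, so $x_0=0$. Taylor expansion gives, uniformly in $i$ and with all functions evaluated at $z=\lambda i$,
\begin{align}
g_i&=-c_0(D'\cos\vartheta_i-jS'\sin\vartheta_i)+O(\omega),\nonumber\\
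v_i&=S\cos\vartheta_i-jD\sin\vartheta_i+O(\omega),\label{eq:vprof}\\
w_i&=-c_0\big((S+D')\cos\vartheta_i-j(D+S')\sin\vartheta_i\big)+O(\omega).\label{eq:wprof}
\end{align}
At $i=N$ the condition $f_{N+1}=0$ adds an error $O(\omega^{-3}e^{-\lambda N})$, which is $O(\omega)$ because $\lambda\ge\lambda_0$.

Let $w^\lambda$ be the main term of \eqref{eq:wprof}, and let $v^\lambda=T(j\omega)w^\lambda$. Note that $w_i^\lambda=0$ when $\lambda i\ge B$. By \eqref{eq:QT} and \eqref{eq:Qbound} the absolute row sums of $T$ are bounded, so $v^\lambda$ also satisfies \eqref{eq:vprof}. Hence
\[
r^2|v_i^\lambda|^2-|w_i^\lambda|^2=\tfrac12c_0^2\big(\Psi(z)+\Psi_1(z)\cos2\vartheta_i\big)+O(\omega)
\]
for a fixed smooth function $\Psi_1$. Consider
\begin{equation}\label{eq:Pi}
\Pi_i^*=\int_{\lambda_0}^{\lambda_1}\lambda^\alpha\big(r^2|v_i^\lambda|^2-|w_i^\lambda|^2\big)\,d\lambda .
\end{equation}

By Lemma~\ref{lem:profile} there are $B'>B$ and $\eta>0$ such that $\frac12c_0^2\int_z^{B'}y^\alpha\Psi\,dy\ge3\eta$ for all $z\in[0,B]$. Suppose $B'/\lambda_1\le i\le B/\lambda_0$. In \eqref{eq:Pi} discard the non-negative part where $\lambda i>B'$, and substitute $z=\lambda i$. On the remaining range $\omega=O(i^{-1/2})$. The phase $2\vartheta_i$ has $z$-derivative
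\[
(2-1/i)\big(\lambda(2c_0-\lambda)\big)^{-1/2},
\]
which is monotone and at least $\sqrt i/C$. Since $z^\alpha\Psi_1$ has bounded variation on $[0,B']$, integration by parts bounds the oscillating integral by $O(i^{-1/2})$. So there is a constant $I\ge2$ such that
\[
\Pi_i^*\ge2\eta\,i^{-1-\alpha}\quad(I\le i\le B/\lambda_0),\qquad \Pi_i^*\ge-C\quad(i<I).
\]

Replace \eqref{eq:Pi} by a fine Riemann sum with step $\Delta\lambda$. Let $w$ be the corresponding finite sum of sinusoids, with complex amplitudes $(2\lambda^\alpha\Delta\lambda)^{1/2}w^\lambda$. Its margins satisfy $\Pi_i\ge\eta i^{-1-\alpha}$ for $I\le i\le B/\lambda_0$ and $\Pi_i\ge-C$ for $i<I$. Also $w_i=0$ for $i>B/\lambda_0$.

Now add the ground motion $x_0=a\cos t$, which can only increase the margins. By \eqref{eq:Q}, $Q_{i1}(j)\to(1-\zeta)\zeta^{i-1}\ne0$ as $N\to\infty$. So an amplitude $a$ independent of $N$ makes $\Pi_i>0$ for $i<I$. Lemma~\ref{lem:margin} gives
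\[
\Gamma_N\ge C^{-1}\sum_{I\le i\le B/\lambda_0}i^{-(1+\alpha)/2}\ge C^{-1}\big(N/(\ln N)^2\big)^{(1-\alpha)/2}.
\]
Letting $\alpha\downarrow\sqrt{1-\epsilon^2}$ completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:bilinear}}\label{ap:bilinear}
The first lemma constructs a solution of a smoothed form of \eqref{eq:baren} whose mean rises by a large amount. The second shows that dampers in the sector cannot suppress the fundamental resonance.

\begin{Lemma}\label{lem:pde}
There is an absolute constant $\kappa_0>0$ with the following property. Let $0<\epsilon<1$, let $R=33^K$ with $K$ a positive integer, and let $\eta>0$ be sufficiently small. There are smooth real functions $F(\tau)$, $p(z,\tau)$ and $G(z,\tau)$, defined for $z\ge0$ and $2\pi$-periodic in $\tau$, such that
\begin{gather}
p_z=G_{\tau\tau},\qquad p(0,\cdot)=F'',\qquad [F]=1,\qquad \big|G-p-\epsilon|p|\big|\le\eta,\label{eq:p1}\\
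[p]+[p_\tau]+[G]+[G_\tau]\le CR^3e^{-(1-\epsilon)z},\qquad\int_0^\infty[G_z]^2dz\le CR^6,\label{eq:p2}\\
A:=\int_0^\infty\langle G\rangle\,dz\ge R^{\kappa_0\epsilon^2}-2.\label{eq:p3}
\end{gather}
Here means are taken over $\tau$, and $C$ depends only on $\epsilon$.
\end{Lemma}
\begin{IEEEproof}
We first build a subsolution of \eqref{eq:baren}. Put $\mu=3\epsilon/16$ and
\[
V=e^{-z}\cos\tau+\frac\mu2(1-e^{-z})+\frac\mu6(e^{-z}-e^{-4z})\cos2\tau .
\]
Then $V_z-V_{\tau\tau}=\mu e^{-z}\cos^2\tau$ and $|V_{\tau\tau}+e^{-z}\cos\tau|\le\frac23\mu e^{-z}$. For $0\le q<K$ let $n_q=33^q$ and $b_q=n_q^2e^{-n_q^2z}$, and put $X=\sum_qV(n_q^2z,n_q\tau)$.

Any real numbers satisfy $\sum|a_q|\le|\sum a_q|+2\sum_{q<q'}|a_qa_{q'}|^{1/2}$, as is seen by isolating the largest. With $a_q=b_q\cos n_q\tau$ this gives
\[
X_z-X_{\tau\tau}\le\mu|X_{\tau\tau}|+d(z),\qquad
d=\tfrac23\mu^2\sum_qb_q+2\mu\sum_{q<q'}\sqrt{b_qb_{q'}} .
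\]
We have $\int_0^\infty b_q=1$ and $\int_0^\infty\sqrt{b_qb_{q'}}\le2n_q/n_{q'}$. Hence $\int_0^\infty d\le K(\frac23\mu^2+\frac18\mu)\le K\mu/4$. So $\tilde X=X-\int_0^zd$ is a subsolution of \eqref{eq:baren}, and as $z\to\infty$ it tends uniformly to a constant not less than $K\mu/4$.

The function $p\mapsto p+\epsilon|p|$ is increasing and positively homogeneous. Therefore $W=\exp(\mu\tilde X/8)$ is also a subsolution, and its limit is at least $e^{K\mu^2/32}$. By convexity of the exponential, and because no nonempty signed sum of distinct $n_q$ vanishes,
\[
[W(0,\cdot)]^2\le\Big\langle\prod_q\Big(\cosh\frac\mu4+\sinh\frac\mu4\,\cos n_q\tau\Big)\Big\rangle=\cosh^K\frac\mu4\le e^{K\mu^2/32}.
\]
Divide $W$ by $[W(0,\cdot)]$, and let $F$ be its new initial value. Then $[F]=1$, $|F'''|\le CR^3F$, and the limit of $W$ is at least $e^{K\mu^2/64}=:R^{\kappa_0\epsilon^2}$.

Now let $\Phi(p)=p+\epsilon(\sqrt{p^2+\eta^2}-\eta)$, so that $1-\epsilon\le\Phi'\le1+\epsilon$. The equation $p_z=\Phi(p)_{\tau\tau}$ is quasilinear and uniformly parabolic with smooth coefficients. For the smooth periodic data $F''$ it has a global smooth periodic solution \cite[Ch.~V]{LSU68}. With $G=\Phi(p)$ we obtain \eqref{eq:p1}. Also $\langle p\rangle=0$, $G_z=\Phi'(p)G_{\tau\tau}$ and
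\[
\frac12\frac d{dz}[G_\tau]^2=-\langle\Phi'(p)G_{\tau\tau}^2\rangle\le-(1-\epsilon)[G_{\tau\tau}]^2\le-(1-\epsilon)[G_\tau]^2 .
\]
Together with $[G]\le2[p]\le2[p_\tau]\le2[G_\tau]/(1-\epsilon)$, this proves \eqref{eq:p2}.

Finally, $U=F+\int_0^zG$ solves $U_z=\Phi(U_{\tau\tau})$, and $W-\eta z$ is a subsolution of this equation with the same initial value. The maximum principle gives $U\ge W-\eta z$. Since $\langle G\rangle\ge\langle p\rangle=0$, for every $z$ we have
\[
A\ge\langle U(z,\cdot)\rangle-\langle F\rangle\ge\langle W(z,\cdot)\rangle-\eta z-1 .
\]
Taking $z$ large and then $\eta$ small gives \eqref{eq:p3}.
\end{IEEEproof}

\begin{Lemma}\label{lem:res}
Let $N$ be large. Consider a solution of \eqref{eq:lin} of period $2\pi/\omega_N$ with $x_0=a\cos\omega_Nt$, $a>0$, and $[w_i]\le r[v_i]$ for all $i$. Then $[\delta_1]\ge a/C$.
\end{Lemma}
\begin{IEEEproof}
Use a check to denote complex amplitudes at $\omega_N$. By \eqref{eq:newton}, at each nonzero frequency the amplitudes satisfy $\re\sum_i\bar f_iv_i=-\re(sx_0\bar f_1)$. Sum this over the harmonics, using $f=Yv+w$ and $\re Y\ge c$. The result is
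\begin{equation}\label{eq:power}
(c-r)[v]^2\le Ca|\check f_1|/N .
\end{equation}
The vector $\psi_i=\cos((i-\frac12)\theta_N)$ satisfies $L\psi=\omega_N^2\psi$. Multiplying \eqref{eq:newton} by $\psi^{\mathrm T}$ gives $\sum_i\psi_i\check g_i=a\psi_1$. Also $|\check g_i|\le C[v_i]$. Therefore $a^2\le CN[v]^2\le Ca|\check f_1|$, that is, $|\check f_1|\ge a/C$. Now \eqref{eq:power} gives $|\check g_1|^2\le C|\check f_1|^2/N$. So $|\check\delta_1|=|\check f_1-\check g_1|\ge a/C$ for large $N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bilinear}]
We construct a ground motion $y-2A\cos\omega_Nt$, with $[y]+[\dot y]\le C$, whose response is small. Lemma~\ref{lem:res} will then show that the response to $y$ alone is large.

Let $N$ be large and let $R$ be the largest power of $33$ not exceeding $N^{1/34}$. Put $M=R^5$. Let $\Omega$ be the smallest positive integer multiple of $\omega_N$ for which $\lambda:=c_0\Omega^2/2\ge R^4/N$. Then
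\begin{equation}\label{eq:par}
R^4\le\lambda N\le CR^4,\qquad\omega_N\le C\Omega^2,\qquad M^2R^3\Omega\le CR^{-2}.
\end{equation}
Take $F,p,G,A$ from Lemma~\ref{lem:pde} with $\eta\le1/N$. With $E(t)=2+\cos\omega_Nt$, define the target signals
\[
v_i^\circ(t)=-\Omega^2E(t-i)\,p(\lambda i,\Omega(t-i)),\qquad
g_i^\circ(t)=-2\lambda E(t-i)\,G(\lambda i,\Omega(t-i)).
\]
They have period $2\pi/\omega_N$. Since $E>0$, \eqref{eq:p1} gives
\begin{equation}\label{eq:target}
\big|g_i^\circ-c_0v_i^\circ+r|v_i^\circ|\big|\le C/N .
\end{equation}

Let $F_n$, $p_n(z)$ and $G_n(z)$ be the Fourier coefficients in $\tau$. Then $p_0=0$, $p_n'=-n^2G_n$ and $p_n(0)=-n^2F_n$. By \eqref{eq:p2}, deleting the terms with $|n|>M$ changes the vector signals $v^\circ$ and $g^\circ$ by at most
\begin{equation}\label{eq:trunc}
CR^3\sqrt\lambda/M\le CN^{-1/2}
\end{equation}
in root mean square. The remaining terms have frequencies $\omega=n\Omega+\nu\omega_N$, where $|n|\le M$ and $\nu\in\{0,\pm1\}$. Apart from a factor $2$ or $1/2$ coming from $E$, their amplitudes are
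\begin{equation}\label{eq:amp}
-\Omega^2p_n(\lambda i)e^{-j\omega i}\qquad\text{and}\qquad-2\lambda G_n(\lambda i)e^{-j\omega i}.
\end{equation}
As vectors indexed by $i$, both have norm $O(R^3\sqrt\lambda)$. For each $(n,\nu)$ we construct an exact solution of the linear equations whose $v$ and $g$ differ from \eqref{eq:amp} by vectors of norm
\begin{equation}\label{eq:err}
O(MR^3\Omega\sqrt\lambda).
\end{equation}

\emph{Case $n\ne0$.} Here $\omega=n\Omega(1+O(\Omega))$. In \eqref{eq:rec} take $j\omega f_i=-\Omega^2p_n(\lambda i)e^{-j\omega i}$ for $0\le i\le N$. Then
\[
g_i=-\frac{\Omega^2e^{-j\omega i}}{j\omega^3}\Big((2\cos\omega-2+\omega^2)p_n(\lambda i)-2j\lambda\sin\omega\;p_n'(\lambda i)+\xi_i\Big),
\]
where $|\xi_i|\le\lambda\int_{\lambda(i-1)}^{\lambda(i+1)}|p_n''|\,dz$. At $i=N$ the condition $f_{N+1}=0$ adds a term $O(\Omega^{-1}R^3e^{-(1-\epsilon)R^4})$, which is smaller than any power of $N$.

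The middle term of $g_i$ is the second amplitude in \eqref{eq:amp} multiplied by $n^2\Omega^2\omega^{-3}\sin\omega=1+O(M\Omega)$. The first term is $O(\Omega^2|\omega p_n(\lambda i)|)$. By \eqref{eq:p2} the vector $\xi$ has norm $O(\lambda^{3/2}n^2R^3)$, so it contributes $O(R^3\Omega\sqrt\lambda)$. Thus \eqref{eq:err} holds for $g$, and hence for $v=j\omega f-j\omega g$. Moreover,
\[
x_0=(f_0-f_1)/\omega^2=F_n+O(R^3\Omega),\qquad \delta_1=f_1-g_1=O(R^3\Omega).
\]

\emph{Case $n=\nu=0$.} Take $g$ as in \eqref{eq:amp}, with $w=g$, $\delta=-g$, $v=0$ and $x_0=0$. This solves \eqref{eq:lin} at zero frequency.

\emph{Case $n=0$, $\nu=\pm1$.} Take $g$ as in \eqref{eq:amp}, and solve \eqref{eq:rec} downwards from the top:
\[
f_i=\omega_N^2\sum_{l=i+1}^N\frac{\sin((l-i)\theta_N)}{\sin\theta_N}\,g_l .
\]
Then $|f_i|\le\omega_N^2\sum_ll|g_l|\le CR^3/(N^2\lambda)$. It follows that $v=j\omega(f-g)$ has norm $O(R^3\sqrt\lambda/N)$, so \eqref{eq:err} holds. Again $\delta_1=O(R^3\Omega)$. The ground amplitude is
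\[
x_0=\sum_{l=1}^N\frac{\cos((l-\frac12)\theta_N)}{\cos(\theta_N/2)}\,g_l
=-2\lambda\sum_{l=1}^NG_0(\lambda l)\big(1+O(l/N)\big)=-2A+O(1).
\]
The last step uses \eqref{eq:p2} and \eqref{eq:par}. The factors $O(l/N)$ contribute $O(R^3/(\lambda N))$, the error of the Riemann sum is $O(\lambda\sqrt{\lambda N}R^3)$, and the integral beyond $\lambda N$ is exponentially small.

\emph{Assembling the terms.} Add these $O(M)$ solutions, with the factors from $E$. They occur in conjugate pairs, so the sum is a real periodic solution $(\tilde x_0,\tilde w,\tilde v,\tilde\delta)$ of \eqref{eq:lin}. All its frequencies are $O(M\Omega)$. By \eqref{eq:par} and $[F]=1$,
\[
\tilde x_0=y-2A\cos\omega_Nt,\qquad [y]+[\dot y]\le C,\qquad[\tilde\delta_1]\le C .
\]
For each term, $(Y_0-c_0)v$ also obeys the bound \eqref{eq:err}. By \eqref{eq:par}, all these errors add up to $O(N^{-1/2})$. Together with \eqref{eq:target} and \eqref{eq:trunc}, this shows that the vector signal with entries $\tilde w_i+r|\tilde v_i|$ has root mean square $O(N^{-1/2})$.

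Let $(w,v,\delta)$ be the periodic solution of the bilinear chain with ground motion $\tilde x_0$, so that $w_i=-r|v_i|$. Since $|T|\le1/c$,
\[
[w-\tilde w]\le(r/c)[w-\tilde w]+CN^{-1/2}.
\]
Hence $\sum_l[w_l-\tilde w_l]\le C$. The entries of $T/s$ are bounded, so $[\delta_1]\le C$.

Let $(w^y,v^y,\delta^y)$ be the periodic solution of the bilinear chain with ground motion $y$. The difference of the two solutions satisfies the hypotheses of Lemma~\ref{lem:res} with $a=2A$, because $|w_i^y-w_i|\le r|v_i^y-v_i|$. Therefore
\[
[\delta_1^y]\ge A/C-C\ge C^{-1}N^{\kappa_0\epsilon^2/34}
\]
for large $N$.

\emph{Passing to motions from rest.} Fix $N$. Let $\chi\ge0$ equal $1$ on $[1,t_1]$, with linear ramps to zero at $0$ and $t_1+1$. By stability, the response of \eqref{eq:lin} to $(\chi y,\chi w^y)$ differs from $(\chi v^y,\chi\delta^y)$ by a signal whose $L_2$-norm is bounded as $t_1\to\infty$. Since $\chi w_i^y=-r|\chi v_i^y|$, the contraction in Theorem~\ref{thm:stab} shows that the same is true of the response of the bilinear chain to $\chi y$. Letting $t_1\to\infty$, the gain is at least $[\delta_1^y]/([y]+[\dot y])$. So the theorem holds with any $\kappa<\kappa_0/34$.
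\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:taper}}\label{ap:taper}
\begin{IEEEproof}
Suppose first that the series converges. By dominated convergence, $\tau_J^2:=\sum_{p\ge1}r_{J+p}^2/p$ tends to $0$ as $J\to\infty$. For $q\ge0$ let $b_q=2^{-q}\sum_{p=1}^{2^q}r_{J+p}$. The Cauchy--Schwarz inequality gives
\[
\sum_qb_q^2\le\sum_q2^{-q}\sum_{p=1}^{2^q}r_{J+p}^2\le2\tau_J^2 .
\]
Fix $l$, and let $H_i$ be Fourier multipliers with $|H_i(\omega)|\le C\ell^{-1}e^{-|i-l|/\ell}$, where $\ell$ is evaluated at $|\omega|$. Split a scalar signal $y\in L_2(\mathbb R)$ into orthogonal parts $y_q$, with $y_q$ carried by the frequencies where $2^q\le\ell<2^{q+1}$. With norms taken over $\mathbb R$,
\begin{equation}\label{eq:blocks}
\sum_{i>J}r_i\|H_iy\|\le C\sum_q\|y_q\|\,2^{-q}\sum_{i>J}r_ie^{-|i-l|/2^{q+1}}\le C\sum_qb_q\|y_q\|\le C\tau_J\|y\| .
\end{equation}
For the middle inequality, divide the indices $i>J$ into consecutive blocks of length $2^q$. By monotonicity the sum of the $r_i$ over any block is at most $2^qb_q$. The maxima of the exponential over the blocks have a bounded sum.

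By \eqref{eq:Qbound}, we may apply \eqref{eq:blocks} to $H_i=ZQ_{il}$ for each $l$, and to $H_i=sQ_{i1}/(1+s)$. The term $-Zw_i$ in $v_i$ contributes at most $r_{J+1}\|w_i\|/c\le\tau_J\|w_i\|/c$ to $r_i\|v_i\|$. So every admissible motion satisfies
\[
\sum_{i>J}\|w_i\|\le\sum_{i>J}r_i\|v_i\|\le C\tau_J\Big(\|x_0\|_{H^1}+\sum_l\|w_l\|\Big).
\]
Fix $J$ with $C\tau_J\le1/2$. By \eqref{eq:basic}, $\sum_{i\le J}\|w_i\|\le C\sqrt J\|x_0\|_{H^1}$. Hence $\sum_l\|w_l\|\le C\|x_0\|_{H^1}$, and \eqref{eq:basic} gives $\Gamma_N\le C$.

Conversely, suppose the series diverges. By Cauchy condensation, $\sum_qr_{2^q}^2=\infty$. Fix a large $q_0$ and any $K>q_0$. In Lemma~\ref{lem:margin} take $w=0$ and
\[
x_0=\sum_{q=q_0}^Kr_{2^q}\cos(2^{-q/2}t).
\]
At $\omega=2^{-q/2}$, \eqref{eq:Q} and \eqref{eq:sigma} show that
\[
\lim_{N\to\infty}|\omega Q_{i1}|=\omega|1-\zeta||\zeta|^{i-1}\ge2^{-q}/C\qquad(i\le2^q).
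\]
So for large $N$ and $2^{q-1}<i\le2^q$ we have $\sqrt{\Pi_i}\ge r_{2^q}^22^{-q}/C$. Lemma~\ref{lem:margin} gives
\[
\liminf_{N\to\infty}\Gamma_N\ge C^{-1}\Big(\sum_{q=q_0}^Kr_{2^q}^2\Big)^{1/2},
\]
with $C$ independent of $K$. Letting $K\to\infty$ proves that $\Gamma_N\to\infty$.
\end{IEEEproof}

\end{document}
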